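# The Price of Private Information in Turn-Based Stochastic Games with Reachability Objectives: Tight Communication Bounds via Expected Conditional Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asadi, Chatterjee and Kebis showed that two players who each see only their own states can learn $\varepsilon$-optimal strategies in a turn-based stochastic reachability game, given a bound $L$ on its Expected Conditional Distance (ECD). Their players send no messages, but information still passes between them through the plays. We ask how much information has to pass. We give each player the exact transitions of its own states and count the bits exchanged. For games with $n$ states, backward induction uses $O(n(L/\varepsilon)\log(L/\varepsilon))$ bits. We prove that this is optimal among all randomized protocols, up to polylogarithmic factors, whenever $L/\varepsilon\le\sqrt n$. In particular, some games with polynomially bounded parameters need $\tilde\Omega(n^{3/2})$ bits. The same construction gives an $\tilde\Omega(n^{4/3})$ lower bound for deciding the winner of Büchi and mean-payoff games on graphs.

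## 1 Introduction

**Turn-Based Stochastic Games.** In a turn-based stochastic game (TBSG) [8], each state belongs to one of two players, Max and Min. The owner of the current state picks an action, which determines the distribution of the next state. Under a reachability objective, Max wants the play to visit a target and Min wants to prevent this.

**Private and Decentralized Learning.** Asadi, Chatterjee and Kebis [2] study PAC learning of such games when each state and action is shown only to its owner, and the players run separate algorithms. Reachability is not learnable without an assumption, so they extend the Expected Conditional Distance of [18] to games. A bound $L$ on the ECD says that Max always has a best response which, when it reaches the target, does so in about $L$ steps on average. With $n$ states and action set $\mathcal A$, their sample complexity is $\tilde O(n^3|\mathcal A|L^7/\varepsilon^{10})$.

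**Motivation.** Private learners face two obstacles. They have to estimate transition probabilities, and they have to combine what they find, since the right action at a Max state depends on transitions that only Min sees. The second obstacle is the one created by privacy. We isolate it by removing the first.

> Suppose that each player knows the transitions of its own states exactly. How many bits must the players exchange before each can output an $\varepsilon$-optimal strategy?

Backward induction with horizon $O(L/\varepsilon)$ sends one number per state and step. There is reason to hope for much less. Reachability games on graphs need only $O(n\log n)$ bits, however long the plays are, because each vertex is announced once, when it joins the attractor. Deterministic Markov decision processes (MDPs) with polynomially bounded weights need only $O(n\log^2n)$ bits [5].

**Our Contributions.** We show that no such saving exists for TBSGs.

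- For $L/\varepsilon\le\sqrt n$, the answer is $\tilde\Theta(nL/\varepsilon)$ bits. Beyond this range it is $\tilde\Omega(n^{3/2})$ (Theorem 8).
- The lower bound carries over to the number of turns taken by private learners in the simulator of [2], even if each learner is told its own transitions (Corollary 9).
- Büchi games, and mean-payoff games with weights in $\{-1,0,1\}$, need $\tilde\Omega(n^{4/3})$ bits (Corollary 10).

We know of no earlier lower bound for these two-party problems that is polynomially larger than $n$.

**Technical Contributions.** The lower bound has three ingredients.

- We define circuits with *latches*, which permit a restricted kind of circular reasoning, and compile them into TBSGs with short plays.
- We use a random challenge to implement a lookup in a private table of size $k$ with $O(\log k)$ states.
- We evaluate $k$ pointer functions, which together need $\tilde\Omega(k^3)$ queries, by a circuit with latches that has only $\tilde O(k^2)$ gates.

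Two proofs are deferred to the Appendix.

**Technical Novelty.** A rounded vector of discounted values certifies the approximate value of a game, and each player can check it on its own states. This certificate has nearly linear size, so a direct reduction from set disjointness cannot give our bound. We need games whose solution is much harder to find than to check. Pointer functions have this property, but their direct encoding uses a state for every input bit. The new step is to let many pointer functions share one set of states, each occupying only the states that its own certificate needs.

**Related Works.**

- *Learning.* PAC guarantees for reachability with public information appear in [3] for games and in [18] for MDPs. The private model is due to [2].
- *Distributed dynamic programming.* Vertovec and Margellos [20] split the transitions of an MDP among agents in the same way as we do. Shihab [17] proves zero-error bit lower bounds for a path of machines by summing over its links. Salgia and Chi [16] trade communication against samples when all agents sample the same MDP.
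- *Communication complexity.* Hart and Mansour [10] use communication to bound uncoupled dynamics in normal-form games, and Roughgarden and Weinstein [15] treat Brouwer fixed points. Reductions from disjointness give linear lower bounds for symbolic graph algorithms [6].
- *Tools.* Pointer functions were introduced by Göös, Pitassi and Watson [9]. We use a promise version of the balanced-tree variant of Ambainis et al. [1], together with the lifting theorem of [7].

## 2 Preliminaries

**Notation.** We write $[k]=\{1,\dots,k\}$. Logarithms are binary. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in their arguments.

### 2.1 Turn-Based Stochastic Games

A TBSG is a tuple $\mathbb G=(\mathcal S,\mathcal A,\delta,\mu)$. Here $\mathcal S=\mathcal S_{\rm Max}\uplus\mathcal S_{\rm Min}$ is a set of $n$ states, $\mathcal A$ is a finite set of actions, $\delta(s,a)$ is a distribution on $\mathcal S$, and $\mu$ is the initial distribution. If we list fewer than $|\mathcal A|$ actions at a state, the remaining actions repeat a listed one.

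Strategies may use history and randomness. For a target set $\mathcal T$ and a profile $\pi=(\pi_{\rm Max},\pi_{\rm Min})$, let $P(\pi)$ be the probability of visiting $\mathcal T$. The value is $\mathsf{Val}=\sup\inf P(\pi)=\inf\sup P(\pi)$ [8]. A strategy is *$\varepsilon$-optimal* if it guarantees $\mathsf{Val}$ up to $\varepsilon$ against every opponent. The set of Max strategies that maximize $P$ against $\pi_{\rm Min}$ is $\mathrm{BR}(\pi_{\rm Min})$.

**Definition 1 (Expected Conditional Distance [2]).** Let $\mathrm{ETR}(\pi)$ be the expected time of the first visit to $\mathcal T$, conditioned on there being one. We set it to $0$ if $P(\pi)=0$. Then
$$\mathrm{ECD}_{\mathbb G}=\sup_{\pi_{\rm Min}}\ \inf_{\pi_{\rm Max}\in \mathrm{BR}(\pi_{\rm Min})}\mathrm{ETR}(\pi_{\rm Max},\pi_{\rm Min}).$$

### 2.2 Communication for TBSGs

**Definition 2 (Protocols).** The states, their owners, $\mathcal A$, $\mathcal T$, $\mu$, $L$ and $\varepsilon$ are public. Player $i$ also knows $\delta(s,a)$ for all $s\in\mathcal S_i$ and $a\in\mathcal A$. The players exchange bits, using shared randomness and unlimited computation. At the end, each privately outputs its own strategy.

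We write $\mathrm{CC}(n,L,\varepsilon)$ for the least worst-case number of bits with which both outputs can be made $\varepsilon$-optimal with probability at least $3/4$, on every game with $n$ states and $\mathrm{ECD}_{\mathbb G}\le L$.

**Simulators.** The simulator of [2] generates plays from $\mu$. Both learners are told when a play starts, who is active, and when the target is reached. Only the active learner sees the state, and it calls the simulator either to take an action or to reset the play. Before each play, either learner may propose a strategy, and learning ends when both do. We call a maximal sequence of consecutive calls by one learner within a play a *turn*.

**Lifting.** Let $f$ be a partial Boolean function of $m$ bits. In the problem $f\circ\mathrm{IP}_b$, Max holds $x_1,\dots,x_m\in\{0,1\}^b$ and Min holds $y_1,\dots,y_m\in\{0,1\}^b$. They must compute $f(z)$, where $z_i=\langle x_i,y_i\rangle\bmod 2$. Any output is allowed if $f(z)$ is undefined. We write $R^{\rm cc}_\alpha$ and $R^{\rm dt}_\alpha$ for public-coin communication complexity and randomized query complexity with error $\alpha$.

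**Theorem 3 ([7, Theorem 1.2]).** There is a constant $c_0$ such that, for $b\ge c_0\log m$, $\alpha>0$ and $\alpha'=\alpha+2^{-b/16}$,
$$R^{\rm cc}_\alpha(f\circ \mathrm{IP}_b)=\Omega\big(b\cdot(R^{\rm dt}_{\alpha'}(f)-O(1))\big).$$

This is the cited theorem for the inner product, whose discrepancy is at most $2^{-b/2}$.

## 3 Circuits with Latches

This section defines a circuit model and reduces its evaluation to TBSGs. A *literal* is a gate, a negated gate, or a constant.

**Definition 4 (Latch Circuits).** A *latch circuit* has three kinds of gates, whose inputs are literals:

- AND and OR gates with two inputs;
- *lookup gates* with $h$ inputs, called the address, each computing a function $\{0,1\}^h\to\{0,1\}$ known only to one player, its *holder*;
- *latches* with one input.

Every cycle must pass through a latch. The *depth* is the largest number of gates on a path that does not use the input wire of a latch.

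Suppose that each latch is assigned a Boolean value and a positive integer *rank*. For $r\ge0$, we define inductively which literals are *known at rank $r$*, and with which value.

- Constants are known. Latches of rank at most $r$ are known with their assigned values.
- An AND gate is known to be $0$ if some input is known to be $0$. It is known to be $1$ if both inputs are known to be $1$. OR gates are dual.
- A lookup gate is known if its whole address is known.
- The negation of a known gate is known.

A literal known at rank $r$ is *$r$-true* or *$r$-false* according to its value. It keeps this value at all higher ranks.

**Definition 5 (Rankings).** An assignment of values and ranks to the latches is a *ranking* if:

- **(R1)** the input of every latch with value $1$ and rank $r$ is $r$-true;
- **(R2)** the input of every latch with value $0$ and rank $r$ is $(r-1)$-false.

**Example 6.** Let the input of a latch $g$ be $g$ itself. The value $1$ gives a ranking, and the value $0$ does not. If the input is $\neg g$, there is no ranking.

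**Description of rankings.** A latch with value $1$ may take part in its own justification, whereas a latch with value $0$ must be justified at a lower rank. The definition combines the three-valued evaluation of cyclic circuits [13] with the asymmetry of the well-founded semantics of logic programs [19], with true and false exchanged.

**Theorem 7.** Consider a latch circuit with $N$ gates and depth $D$, and let $R\ge1$. There is a TBSG with at most $(4h+2)N+2$ states and $2^h+1$ actions, with absorbing states $\top,\bot$, target $\{\top\}$, and a state for every literal, such that:

- (a) the transitions at a player's states depend only on $R$, the wiring, and the functions that this player holds;
- (b) from every literal and under every profile, the expected time to reach $\{\top,\bot\}$ is at most $144hDR$;
- (c) for every ranking, $R$-true literals have value at least $3/4$, and $R$-false literals have value at most $1/4$.

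*Proof.* Put $\theta=1/(8R)$ and $\theta'=\theta/(8hD)$. Identify the constants $1$ and $0$ with $\top$ and $\bot$. The other states are as follows.

- *Boolean gates.* An OR gate or a negated AND gate is a disjunction of two literals, and Max moves to one of them. At a conjunction, Min chooses.
- *Latches.* Let $g$ be a latch with input $\lambda$. From $g$, the play moves to $\top$ with probability $\theta$ and otherwise to $\lambda$. From $\neg g$, it moves to $\bot$ with probability $\theta$ and otherwise to $\neg\lambda$. There is no choice, and we give both states to Max.
- *Lookups held by Max.* Let $\lambda$ be such a gate or its negation. Max owns $\lambda$. It either moves to $\bot$ or *announces* an address $a$ that makes $\lambda$ true. An announcement leads to the Min state $(\lambda,i,a_i)$, with $i\in[h]$ uniformly random. There Min may *challenge*, which moves to the literal "address bit $i$ equals $a_i$". Min may instead *pass*, which moves to $\top$ with probability $\theta'$ and otherwise back to $\lambda$.
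- *Lookups held by Min.* Min owns $\lambda$. It either moves to $\top$ or announces an address $a$ that makes $\lambda$ false. The state $(\lambda,i,a_i)$ belongs to Max. A challenge moves to the literal "address bit $i$ differs from $a_i$". A pass moves to $\bot$ with probability $\theta'$ and otherwise back to $\lambda$.

The size bounds and (a) are immediate.

For (b), call a visit to a non-constant literal an *entry* unless it is the return from a pass. Cut the play after each visit to a latch or negated latch. Each piece has at most $D$ entries, and each cut ends the play with probability $\theta$. So the expected number of entries is at most $D/\theta$. Each pass ends the play with probability $\theta'$, so the expected number of passes is at most $1/\theta'$. Each entry and each pass accounts for at most two steps. The expected time is therefore at most $2D/\theta+2/\theta'\le144hDR$.

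For (c), start at an $R$-true literal. Max keeps a counter $r$, initially $R$, and maintains that the current literal is $r$-true.

- At a disjunction, Max picks an $r$-true literal. At a conjunction, both choices are $r$-true.
- At a latch, (R1) preserves the invariant.
- At a negated latch, (R2) preserves it with $r$ decreased by one. No latch is known at rank $0$, so this happens at most $R$ times.
- At its own lookup, Max announces the known address. Every challenge then leads to an $r$-true literal.
- At a lookup held by Min, the known address makes the literal true, so every announced address differs from it. Max challenges exactly when the sampled bit is wrong, which leads to an $r$-true literal. Each announcement is challenged with probability at least $1/h$, so Max passes at most $h$ times per entry in expectation.

Under this strategy, $\bot$ is reached only from a negated latch or through a pass by Max. The probability of this is at most $R\theta+\theta' hD/\theta=1/4$. By (b), $\top$ is reached with probability at least $3/4$.

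The argument for $R$-false literals is the same after exchanging the players, the states $\top$ and $\bot$, and each literal with its negation. ∎

## 4 Communication Complexity of Reachability

**Theorem 8.** There is a constant $C$ such that, for all sufficiently large $n$, all $L\ge2$ and all $0<\varepsilon\le1/100$,
$$\frac{n\cdot\min\{L/\varepsilon,\sqrt n\}}{\log^C n}\ \le\ \mathrm{CC}(n,L,\varepsilon)\ \le\ C\,\frac{nL}{\varepsilon}\log\frac L\varepsilon .$$
The upper bound is attained by a deterministic protocol.

**Corollary 9.** Consider two learners in the simulator of [2], each of which is also given $\mu$ and the transitions of its own states. Suppose that on every game with $n$ states and ECD at most $L$, with probability at least $3/4$, they finish with $\varepsilon$-optimal strategies within $N$ calls and $J$ turns. Then, for parameters as in Theorem 8,
$$J\log(nN)=\tilde\Omega\big(n\min\{L/\varepsilon,\sqrt n\}\big).$$

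**Corollary 10.** Suppose that each player knows the edges leaving its own vertices in a game graph with $n$ vertices. Deciding the winner from a given vertex with error $1/4$ requires $\tilde\Omega(n^{4/3})$ bits for Büchi objectives. The same holds for mean-payoff objectives with weights in $\{-1,0,1\}$ and threshold $0$.

**Significance.** In [2], the horizon $L/\varepsilon$ comes from a truncation argument. Theorem 8 shows that, up to $\sqrt n$, every protocol pays for this horizon once per state. The hard games satisfy $\mathrm{ETR}(\pi)\le L$ for *every* profile, so the lower bound does not rest on the particular quantifiers in Definition 1.

We first define a hard query problem, then build a small latch circuit for it, and finally prove the three statements.

### 4.1 Pointer Tables

Let $k=2^h$ with $h\ge2$. A *table* has $k$ rows, indexed by $\{0,1\}^h$, and $k-1$ columns, indexed by $[k-1]$. It stores the complete binary tree with $k-1$ nodes, one node per column.

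The entry storing a node is its *record*. It consists of a *flag*, an *answer bit*, and pointers to the positions of its two children. The flag is $0$ at the root and $1$ at all other nodes. The answer bit is $0$ except possibly at the root. The pointers of a leaf are zero, and so are all entries that are not records. An entry thus has $4h+2$ bits.

The partial function $\mathrm{Root}_k$ takes $k$ such tables and returns the parity of the answer bits of their roots.

**Lemma 11.** $R^{\rm dt}_{1/3}(\mathrm{Root}_k)\ge k^3/(48h)$.

*Proof Sketch.* Place the nodes at random. Finding a record without a pointer to it takes $\Omega(k)$ queries. As observed in [1], a random record leads to a subtree of only $O(h)$ nodes on average. So each root costs $\Omega(k^2/h)$ queries. The full proof is in Appendix A. ∎

We build a circuit for $\mathrm{Root}_k\circ\mathrm{IP}_b$. A *read gate* has $h$ address inputs and returns, for each address, a prescribed bit of the tables or the constant $0$. Each such bit is an inner product. A read gate therefore consists of $b$ lookups held by Max, $b$ lookups held by Min, and $O(b)$ Boolean gates of depth $O(\log b)$.

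A table is easy to decode once its root column is known.

**Lemma 12 (Decoder).** There is an acyclic circuit with $\tilde O(k)$ Boolean and read gates and depth $h^{O(1)}$ with the following property. Given bits $o_1,\dots,o_{k-1}$ such that $o_j=0$ exactly for the root column of a table, it outputs the answer bit of the root and the row of the record in every other column.

*Proof.* Compute the index of the root column, and use it as an address to read that column, with $4h+2$ read gates per row. This gives an array that contains the root record and is otherwise zero. In particular, it gives the answer bit.

Suppose that we have an array of at most $k$ entries that contains the records of depth $d$ and is otherwise zero. Its nonzero pointers lead to distinct columns. We deliver them to these columns with two sorting networks [4]. First sort the pointers, together with one placeholder per column, by column, putting a pointer before the placeholder of its column. Each placeholder copies its predecessor if that is a pointer to its column. Then sort the placeholders to the front, in order.

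Each column that received a pointer reads the entry in the indicated row, and the other columns output zero. This is the array for depth $d+1$. After $h-1$ rounds, every non-root column has received its row. ∎

### 4.2 Construction

**Construction Overview.** The decoder of table $t$ needs, for each column $j$, the OR $o_{t,j}$ of the $k$ flags in that column. Computing all these bits directly takes about $k^3$ read gates. However, fewer than $2k$ flags per table suffice to justify them: the whole root column, and one flag in each other column.

We therefore provide only $\tilde O(k^2)$ read gates, and let each table request the ones it needs through a routing network. Earlier tables have priority. The requests of a table are computed by its decoder, which in turn depends on the replies. Latches close this cycle. Granting a request may justify itself, by (R1). The absence of a competing request concerns only earlier tables, so it can be justified at a lower rank, as (R2) demands.

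**Butterflies.** A *butterfly* has layers $\ell=0,\dots,h$. A node in layer $\ell$ is a pair $(I,\rho)$, where $I$ is one of the $k/2^\ell$ consecutive blocks of length $2^\ell$ that partition $[k]$, and $\rho\in\{0,1\}^\ell$ is the *prefix* of the node.

For $\ell\ge1$, its *left* and *right predecessors* are $(I_0,\rho')$ and $(I_1,\rho')$. Here $I_0$ and $I_1$ are the lower and upper halves of $I$, and $\rho'$ is $\rho$ without its last bit. Layer $0$ has one *source* for each $t\in[k]$. Layer $h$ has one *leaf* for each $\rho\in\{0,1\}^h$.

We use $q=2h+5$ *banks*, each consisting of $K=(h+2)k$ butterflies indexed by $\mathbb Z_K$. For each table $t$ and bank $c$, the shared randomness provides a shift $s_{t,c}\in\mathbb Z_K$ and a mask $m_{t,c}\in\{0,1\}^h$, all uniform and independent. In bank $c$, column $j$ of table $t$ is *attached* to source $t$ of butterfly $j+s_{t,c}$. At most one column is attached to each source.

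**Construction Details.** Operations on bit strings are bitwise. A large OR is a balanced tree of binary gates.

1. *Latches.* Each non-source node $v$ has a latch $d_v$. For a predecessor $u$ of $v$, the literal $\mathrm{sel}(v,u)$ is $d_v$ if $u$ is the left predecessor, and $\neg d_v$ otherwise.

2. *Tags.* The tag of source $t$ is a constant $h$-bit name of $t$. For any other node,
$$\mathrm{tag}(v)=\bigvee_{u\text{ predecessor of }v}\mathrm{sel}(v,u)\wedge\mathrm{tag}(u).$$

3. *Replies.* At a leaf $v$ with prefix $\rho$ in bank $c$, $\mathrm{reply}(v)$ is a read gate with address $\mathrm{tag}(v)$. At address $t$, it returns the flag in row $\rho\oplus m_{t,c}$ of the column attached to source $t$ of this butterfly, or $0$ if there is no such column. For any other node,
$$\mathrm{reply}(u)=\bigvee_{v\text{ successor of }u}\mathrm{sel}(v,u)\wedge\mathrm{reply}(v).$$
Let $o_{t,j}$ be the OR of the replies at the $q$ sources to which column $j$ of table $t$ is attached.

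4. *Decoders.* The decoder of table $t$ takes the bits $o_{t,j}$, and returns rows $\mathrm{row}_{t,j}$ and an answer bit. The gate $\mathrm{out}$ is the parity of the $k$ answer bits.

5. *Words.* Each node $u$ carries a word $w(u)$ with bits $w(u)[\ell,\beta]$, for $\ell\in[h]$ and $\beta\in\{0,1\}$. At a source in bank $c$ to which column $j$ of table $t$ is attached,
$$w(u)[\ell,\beta]=\neg o_{t,j}\ \vee\ \big[\text{bit }\ell\text{ of }\mathrm{row}_{t,j}\oplus m_{t,c}\text{ equals }\beta\big].$$
At the other sources the word is zero. For a node $v$ in layer $\ell\ge1$ whose prefix ends in $\beta$,
$$w(v)=\bigvee_{u\text{ predecessor of }v}\mathrm{sel}(v,u)\wedge w(u)[\ell,\beta]\wedge w(u).$$
The input of the latch $d_v$ is $w(u_0)[\ell,\beta]$, where $u_0$ is the left predecessor of $v$.

Without the input wires of the latches, each part is acyclic and uses only earlier parts. So this is a latch circuit. The butterflies have $qKk(h+1)=\tilde O(k^2)$ nodes in total, and there are $\tilde O(k^2)$ read gates. The circuit therefore has $\tilde O(k^2b)$ gates and depth $\log^{O(1)}(kb)$. Its wiring does not depend on the players' inputs.

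**Comparison with existing work.** Routing networks in which early requests do not depend on later ones are used to simulate random access memory by circuits with cycles [11, 12]. Those circuits follow an ordinary computation, in which each address is known before it is read. By Lemma 11, such a computation needs $\tilde\Omega(k^3)$ reads here. In our circuit, the addresses are justified by the data found at them.

### 4.3 Proof of Theorem 8

**Overview of the proof.** We (a) describe the intended routing and show that it succeeds with high probability (Lemma 13); (b) turn it into a ranking (Lemma 14); (c) relate the length of plays to $L$ and $\varepsilon$ (Lemma 15); and (d) match the resulting bound by backward induction (Lemma 16).

**Requests and owners.** Fix inputs on which $\mathrm{Root}_k\circ\mathrm{IP}_b$ is defined. Consider a butterfly in bank $c$ with a column of table $t$ attached to it. The *request* of $t$ in this butterfly is the set of all leaves if this is the root column. Otherwise it is the single leaf $i\oplus m_{t,c}$, where $i$ is the row of the column's record. We say that $t$ *wants* a node if the prefix of the node extends to a requested leaf.

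The *request word* has a $1$ at $[\ell,\beta]$ exactly when some requested leaf has $\ell$-th bit $\beta$. If $t$ wants a node, then this bit says whether $t$ also wants its successor in layer $\ell$ with last bit $\beta$.

Source $t$ is *owned* by $t$ if a column is attached to it. Any other node is owned by the owner of its left predecessor, if there is one and it wants the node. Failing that, it is owned by the owner of its right predecessor, if there is one and it wants the node. Otherwise it has no owner.

**Event $E$.** Let $E$ be the event that, for every table $t$ and every non-root column of it, $t$ owns the leaf requested for that column in at least one bank.

**Lemma 13.** $E$ has probability at least $31/32$.

*Proof.* Fix a non-root column of table $t$ and a bank $c$, and condition on $s_{t,c}$ and $m_{t,c}$. This fixes a butterfly and a path from source $t$ to the requested leaf.

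If $t$ does not own the leaf, consider the first node $(I,\rho)$ of the path that $t$ does not own, and let $\ell$ be its layer. Then $t$ lies in the upper half of $I$, and the node is wanted by one of the $2^{\ell-1}$ tables in the lower half.

Such a table has its root column attached to this butterfly with probability $1/K$. It has another column attached, with a requested leaf that extends $\rho$, with probability at most $(k/K)2^{-\ell}$. The failure probability in this bank is thus at most
$$\sum_{\ell=1}^h2^{\ell-1}\Big(\frac1K+\frac{k}{K2^{\ell}}\Big)\le\frac kK+\frac{hk}{2K}=\frac12 .$$
The banks are independent and there are fewer than $k^2$ columns. Hence $E$ fails with probability at most $k^22^{-q}=1/32$. ∎

**Lemma 14.** Under the event $E$, the circuit has a ranking in which $\mathrm{out}$ is known at rank $2k$ and has the value of $\mathrm{Root}_k\circ\mathrm{IP}_b$.

*Proof.* Consider a non-source node $v=(I,\rho)$.

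- If the left predecessor of $v$ has an owner $t$ that wants $v$, give $d_v$ value $1$ and rank $2t$.
- Otherwise, give $d_v$ value $0$ and rank $2t+1$, where $t$ is the largest element of the lower half of $I$.

We use the following fact.

$(\ast)$ *Suppose that $t$ owns $u$ and wants a successor $v$ of $u$. Then $\mathrm{sel}(v,u)$ is $2t$-true if $t$ owns $v$, and $2t$-false otherwise.*

Indeed, if $u$ is the left predecessor, then $t$ owns $v$, and $d_v$ has value $1$ and rank $2t$. If $u$ is the right predecessor, all tables in the lower half precede $t$, so $d_v$ has rank at most $2t-1$. In this case $t$ owns $v$ exactly when $d_v$ has value $0$.

*Tags.* By $(\ast)$ and induction on the layer, the tag of every node owned by $t$ is known at rank $2t$ and equals $t$. So at every leaf owned by $t$, the reply is known at rank $2t$ and equals the corresponding flag of table $t$.

*Replies for a non-root column $j$.* By $E$, in some bank $t$ owns the whole path from the source to the requested leaf. The flag read at that leaf is $1$. By $(\ast)$, every reply along the path is $2t$-true. Hence $o_{t,j}$ is $2t$-true.

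*Replies for the root column $j$.* Consider any butterfly to which this column is attached. We show by backward induction on the layer that every node owned by $t$ has a $2t$-false reply. At a leaf this holds because all flags of the root column are $0$.

At any other owned node $u$, the table $t$ wants both successors $v$. If $t$ owns $v$, then $\mathrm{reply}(v)$ is $2t$-false by induction. If not, then $\mathrm{sel}(v,u)$ is $2t$-false by $(\ast)$. So both terms of $\mathrm{reply}(u)$ are $2t$-false. This holds in every bank, so $o_{t,j}$ is $2t$-false.

*Decoders.* All inputs of the decoder of table $t$ are now known at rank $2t$ and correct. Hence so are all its gates. It follows that $\mathrm{out}$ is known at rank $2k$ and correct. Moreover, the word at each source $t$ is known at rank $2t$, and it is the request word if a column is attached.

*Condition (R1).* By $(\ast)$ and induction on the layer, the word of every node owned by $t$ is known at rank $2t$ and equals the request word of $t$. Suppose that $d_v$ has value $1$ and rank $2t$. Then $t$ owns the left predecessor of $v$ and wants $v$. So the input of $d_v$ is $2t$-true.

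*Condition (R2).* Suppose that $d_v$ has value $0$ and rank $2t+1$. Let $I_0$ be the block of its left predecessor, so that $t=\max I_0$. Consider the nodes of this butterfly whose blocks lie within $I_0$. Their latches have rank $2t'$ with $t'\le t$, or rank $2t'+1$ with $t'<t$. So these latches are known at rank $2t$, as are the words at the sources in $I_0$.

By induction on the layer, the word of each of these nodes is known at rank $2t$. It equals the request word of the owner, or zero if there is no owner. The left predecessor of $v$ has no owner that wants $v$. Hence the input of $d_v$ is $2t$-false. ∎

**Lemma 15.** Let $L\ge2$ and $\varepsilon\le1/100$. Let $\mathbb G'$ be a game with a fixed initial state, absorbing states $\top,\bot$, and target $\{\top\}$. Suppose that under every profile the expected time to reach $\{\top,\bot\}$ is at most $M$, where $64(M+1)\le L/\varepsilon$. Adding two Max states with public transitions gives a game $\mathbb G$ such that:

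- (a) $\mathrm{ECD}_{\mathbb G}\le L$;
- (b) if the value $v$ of $\mathbb G'$ is at least $3/4$ or at most $1/4$, then Max can tell which from any $\varepsilon$-optimal Max strategy in $\mathbb G$.

*Proof.* The new initial state moves to a new state $s_0$ with probability $16\varepsilon$, and to $\top$ otherwise. At $s_0$, Max either enters $\mathbb G'$ or tosses a fair coin between $\top$ and $\bot$.

Every profile reaches $\top$ with probability at least $1/2$. Hence every profile satisfies
$$\mathrm{ETR}(\pi)\le1+2\cdot16\varepsilon(M+1)\le1+L/2\le L.$$
The time bound also makes $P(\pi)$ a uniform limit of finite-horizon probabilities. So $P$ is continuous on the compact set of Max strategies, and best responses exist. This proves (a).

Let $x$ be the probability that an $\varepsilon$-optimal strategy enters $\mathbb G'$, given that $s_0$ is reached. Max can compute $x$. If $v\ge3/4$, the strategy loses at least $16\varepsilon(1-x)/4$ relative to the value, so $x\ge3/4$. If $v\le1/4$, it loses at least $16\varepsilon x/4$, so $x\le1/4$. ∎

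**Lemma 16.** For $L\ge2$ and $0<\varepsilon<1$, a deterministic protocol finds $\varepsilon$-optimal strategies with $O(n(L/\varepsilon)\log(L/\varepsilon))$ bits in every game with $n$ states and ECD at most $L$.

*Proof Sketch.* Truncate the game at horizon $O(L/\varepsilon)$ as in [2], and run backward induction. In each step, the owner of a state announces its rounded value. The full proof is in Appendix A. ∎

*Proof of Theorem 8.* The upper bound is Lemma 16. We prove the lower bound.

*Parameters.* Apply Theorem 7 with $R=2k$ to the circuit of Section 4.2, and start the game at $\mathrm{out}$. Let $M$ be the time bound of Theorem 7(b). There is a constant $\gamma\ge2$ such that, for large $n$ and all $k,b\le n$, this game has at most $k^2b\log^\gamma n-2$ states and $64(M+1)\le k\log^\gamma n$.

Put $H=\min\{L/\varepsilon,\sqrt n\}$, and suppose first that $H\ge\log^{\gamma+1}n$. Let $k$ be the largest power of two not exceeding $H/\log^\gamma n$, and let
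$$b=\big\lfloor n/(k^2\log^\gamma n)\big\rfloor .$$
Then $k\ge(\log n)/2$. Since $H\le\sqrt n$, we also have $b\ge\lfloor\log^\gamma n\rfloor$. Lemma 15 gives a game with at most $n$ states and ECD at most $L$. We add unreachable states to make the number exactly $n$.

*Reduction.* Given inputs to $\mathrm{Root}_k\circ\mathrm{IP}_b$, the players draw the shifts and masks. By Theorem 7(a), each can then build its own part of this game without communication. They run an optimal protocol from Definition 2. Finally, Max sends the bit obtained from Lemma 15(b).

By Lemmas 13 and 14 and Theorem 7(c), this bit is wrong with probability at most $1/4+1/32$. For large $n$, the gadget size $b$ meets the requirement of Theorem 3, and $1/4+1/32+2^{-b/16}\le1/3$. Theorem 3 and Lemma 11 therefore give
$$\mathrm{CC}(n,L,\varepsilon)+1=\Omega\Big(\frac{k^3b}{h}\Big)=\Omega\Big(\frac{nH}{\log^{2\gamma+1}n}\Big).$$

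*Small horizons.* If $H<\log^{\gamma+1}n$, a bound of $\Omega(n)$ suffices. Let Max hold $X\subseteq[n-5]$ and Min hold $Y\subseteq[n-5]$. From the initial state, Max moves to $\bot$ or to a Min state $i\in X$. State $i$ leads to $\top$ if $i\in Y$, and to $\bot$ otherwise. The value is $1$ if $X$ and $Y$ intersect, and $0$ otherwise. Lemma 15 applies with $M=2$, because $L/\varepsilon\ge200$. Set disjointness needs $\Omega(n)$ bits [14], which completes the proof. ∎

### 4.4 Proofs of Corollaries 9 and 10

*Proof of Corollary 9.* On the games used for Theorem 8, the players can reproduce the simulator. The active player samples its own transitions. At the end of its turn, it sends the number of steps taken, and either the new state or a reset symbol. Before each play, each player sends one bit saying whether it proposes a strategy. Every play contains a turn, because the initial state is not a target.

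These messages give both learners their exact observations. We stop the simulation if it exceeds $N$ calls or $J$ turns. The result is a protocol for these games with $O(J\log(nN))$ bits and success probability at least $3/4$, so the lower bound applies. ∎

*Proof of Corollary 10.* Take the circuit of Section 4.2 with $b=k$. For each read gate and each address $a$, add Boolean gates computing the literal $e_a$ that says "the address equals $a$". These literals are shared by the $2b$ lookups of the read gate. The circuit has $\tilde O(k^3)$ gates in total.

Build a game graph on the literals, treating Boolean gates as in Theorem 7.

- A latch has one edge, to its input. A negated latch has one edge, to the negated input.
- A lookup literal $\lambda$ held by Max is a Max vertex, with edges to $\bot$ and to each $e_a$ such that $a$ makes $\lambda$ true.
- A lookup literal $\lambda$ held by Min is a Min vertex, with edges to $\top$ and to each $\neg e_a$ such that $a$ makes $\lambda$ false.

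Give $\top$ and $\bot$ self-loops. Call $\top$ and the latches *positive*, and call $\bot$ and the negated latches *negative*. Every cycle contains a positive or a negative vertex.

If an address is known at rank $r$, then so are its literals $e_a$. Hence the invariant in the proof of Theorem 7(c) can still be maintained. From a $2k$-true literal, Max ensures at most $2k$ visits to negative vertices. From a $2k$-false literal, Min ensures at most $2k$ visits to positive vertices.

Let the positive vertices form the Büchi set. For mean payoff, give weight $1$ to positive vertices, $-1$ to negative vertices, and $0$ to the others. In both games, under $E$, Max wins from $\mathrm{out}$ exactly when $\mathrm{Root}_k\circ\mathrm{IP}_k$ has value $1$. As in the proof of Theorem 8, deciding this takes $\Omega(k^4/h)$ bits. Choosing the largest $k$ for which the graph has at most $n$ vertices gives $\tilde\Omega(n^{4/3})$. ∎

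**Concluding Remarks.** For $L/\varepsilon\le\sqrt n$, the cost of combining two private views of a reachability game is $\tilde\Theta(nL/\varepsilon)$ bits, and backward induction attains it. Our bounds do not match beyond this range. We leave three questions open: (i) whether $\tilde O(n^{3/2})$ bits suffice for all polynomially bounded $L/\varepsilon$; (ii) whether $4/3$ is the right exponent for Büchi games; and (iii) whether a superlinear bound holds for MDPs whose states are divided between two cooperating agents.

## A Proofs of Section 4

*Proof of Lemma 11.* In each table, choose independently and uniformly a bijection from the tree nodes to the columns, a row for the record of each column, and the answer bit of the root. By Yao's principle, it suffices to consider a deterministic algorithm that makes at most $Q$ queries and is correct with probability at least $2/3$ on this distribution. We let a query return a whole entry, and assume that no entry is queried twice.

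We give the algorithm extra information. Initially all columns are *closed*. A query in a closed column causes a *discovery* if it hits the record, or if it is the $(k/2)$-th query in that column. On a discovery, we reveal which tree node is stored in the column, together with the positions and records of all nodes in its subtree. The columns of these nodes become *open*. Queries in open columns give no new information.

Condition on everything revealed so far. In each table, the unrevealed nodes are matched uniformly to the closed columns. The record of each closed column is uniform among its unqueried rows. The answer bit of an unrevealed root is uniform. All these variables are independent, because each observation only fixes some values of a bijection, restricts or fixes individual rows, or fixes an answer bit.

A query in a closed column therefore hits the record with probability at most $2/k$. At most $2Q/k$ columns receive $k/2$ queries. So the expected number of discoveries is at most $4Q/k$.

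Define the *progress* of a table as the minimum of $k/2$ and its number of revealed nodes. While the progress is below $k/2$, at least $k/2$ nodes are unrevealed, and a discovered node is uniform among them. The sizes of all subtrees sum to at most $kh$. Hence a discovery increases the progress by at most $2h$ in expectation. The expected final progress, summed over all tables, is thus at most $8hQ/k$.

If some root is unrevealed at the end, the output is correct with conditional probability $1/2$. So with probability at least $1/3$ all roots are revealed, and then the total progress is $k^2/2$. It follows that $k^2/6\le8hQ/k$, that is, $Q\ge k^3/(48h)$. ∎

*Proof of Lemma 16.* Put $H=\lceil2(L+1)/\varepsilon\rceil$ and $\eta=\varepsilon/(2H)$. Let $V_0$ be the indicator of $\mathcal T$. For $r=1,\dots,H$, set $V_r=1$ on $\mathcal T$. For $s\notin\mathcal T$, the owner of $s$ optimizes
$$\sum_{s'}\delta(s,a)(s')\,V_{r-1}(s')$$
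over $a$, where Max maximizes and Min minimizes. It remembers an optimal action, rounds the optimum down to a multiple of $\eta$, and announces the result as $V_r(s)$. This takes $O(nH\log(1/\eta))=O(n(L/\varepsilon)\log(L/\varepsilon))$ bits.

At step $t<H$, each player uses the action remembered for $V_{H-t}$. Afterwards it plays arbitrarily. By induction on $r$, from state $s$ with $r$ steps remaining, Max's strategy reaches $\mathcal T$ within these steps with probability at least $V_r(s)$. Likewise, Min's strategy keeps this probability at most $V_r(s)+r\eta$. Let $v=\sum_s\mu(s)V_H(s)$. Then Max guarantees at least $v$.

Against Min's strategy, Definition 1 provides a best response with $\mathrm{ETR}\le L+1$. By Markov's inequality, this response first reaches $\mathcal T$ after step $H$ with probability at most $(L+1)/H\le\varepsilon/2$. So Min guarantees at most $v+H\eta+\varepsilon/2=v+\varepsilon$. Hence $v\le\mathsf{Val}\le v+\varepsilon$, and both strategies are $\varepsilon$-optimal. ∎
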